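# LOCAL DUALITY AND THE DIMENSION OF THE SOLUTION SET OF A NONLINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a Karush-Kuhn-Tucker pair locally solve both a twice continuously differentiable nonlinear program and its Wolfe dual, and let the Hessian of the Lagrangian have $k$ negative and $\ell$ zero eigenvalues. It is proved that the local primal solution set has dimension between $k$ and $k+\ell$, provided that the active constraint gradients are linearly independent and no other nearby solution has the same multiplier. Every value in this range occurs. When the Hessian is nonsingular, a weaker constraint qualification gives a complete characterization: both programs are locally solved if and only if a $k$-dimensional manifold of Karush-Kuhn-Tucker points, with multipliers tending to the given one, passes through the point. That manifold is then Lipschitz and is the local solution set. Neither strict complementarity nor second order sufficiency is assumed. The positive definiteness theorem of Fujiwara, Han and Mangasarian follows from the case of dimension zero. For continuously differentiable data we also show, under the weaker qualification, that at a simultaneous solution which is an isolated critical point of the Lagrangian, the critical groups of the Lagrangian are the local cohomology groups of the solution set.

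AMS (MOS) Subject Classifications: 90C30, 90C46, 58E05

Key Words: Nonlinear programming, Wolfe duality, Morse index, nonisolated solutions, critical groups

## 1. Introduction

This paper concerns the nonlinear program

$$\text{(P)}\qquad \underset{x}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad g(x)\le 0,\ \ h(x)=0$$

together with the dual program of Wolfe [16]

$$\text{(D)}\qquad \underset{(x,\lambda)}{\text{maximize}}\ \ L(x,\lambda)\quad\text{subject to}\quad \nabla_xL(x,\lambda)=0,\ \ \lambda\in\Lambda .$$

Here $f:R^n\to R$, $g:R^n\to R^m$ and $h:R^n\to R^q$ are continuously differentiable, $\lambda=(u,v)$, $\Lambda:=R^m_+\times R^q$ and $L(x,\lambda):=f(x)+u^Tg(x)+v^Th(x)$. No convexity is assumed. We study the Karush-Kuhn-Tucker (KKT) pairs $(\bar x,\bar\lambda)$ that solve both programs locally.

Fujiwara, Han and Mangasarian [5, Theorem 3.6] considered the case in which $Q:=\nabla_{xx}L(\bar x,\bar\lambda)$ is nonsingular and strict complementarity holds. They proved that $Q$ is positive definite if one program satisfies its second order sufficient condition and the other its second order necessary condition. They also showed by an example that the two necessary conditions allow $Q$ to be indefinite. Han and Mangasarian [7] extended the underlying matrix theorem from subspaces to closed convex cones, which removes the need for strict complementarity. Han and Fujiwara [6] and Maddocks [11] related the inertia of a matrix to the inertias of its restriction to a subspace and of its inverse on the orthogonal complement. These results are about quadratic forms. Our purpose is to determine what a negative eigenvalue of $Q$ means for the nonlinear program itself. Under the hypotheses below, each one forces a further dimension of optimal solutions.

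Section 2 treats a nonsingular $Q$ with $k$ negative eigenvalues. Under the constraint qualification of [5], or for affine constraints, Theorem 2.4 shows that both programs are locally solved exactly when there is a $k$-dimensional manifold of KKT points through $\bar x$ with multipliers tending to $\bar\lambda$. The primal solutions then form a Lipschitz graph over the negative eigenspace of $Q$. Corollary 2.5 recovers the theorem of [5].

Section 3 allows $Q$ to be singular, with nullity $\ell$. Theorem 3.5 shows that at a simultaneous local solution the primal solution set has dimension between $k$ and $k+\ell$, if the active gradients are linearly independent and no other nearby solution has the multiplier $\bar\lambda$. Theorem 3.4 uses first derivatives only. Under the qualifications of Section 2, and when $\bar x$ is an isolated critical point of $L(\cdot,\bar\lambda)$, it identifies the critical groups of this function with the local cohomology of the solution set. Examples show that the bounds are sharp and that every real algebraic cone occurs as a solution set. We have not found Theorems 2.4, 3.4 or 3.5 in the literature.

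The following notation is used. The Euclidean norm is $|\cdot|$, $G:=(g,h)$, and $\nabla G$ is the transposed Jacobian of $G$. A KKT pair is a pair $(x,\lambda)$ feasible for (D) such that $x$ is feasible for (P) and $\lambda^TG(x)=0$. Throughout, $(\bar x,\bar\lambda)$ is a KKT pair, $f$ is normalized so that $f(\bar x)=0$, and

$$S:=\{x\mid g(x)\le0,\ h(x)=0,\ f(x)=0\}.$$

If $\bar x$ is a local solution of (P), then so are all points of $S$ near $\bar x$. When $Q$ exists, $E_-$, $E_0$ and $E_+$ are the spans of its eigenvectors with negative, zero and positive eigenvalues. We put $k:=\dim E_-$ and $\ell:=\dim E_0$, and $P$ is the orthogonal projection onto $E_-\oplus E_0$. The dimension of a set is its covering dimension.

## 2. Characterization of simultaneous local solutions when the Hessian is nonsingular

We first express primal optimality in terms of the multipliers near a given one. For $\lambda=(u,v)\in\Lambda$, let $c_\lambda(x)$ be obtained from $G(x)$ by replacing $g_i(x)$ with $\max\{g_i(x),0\}$ whenever $u_i=0$. Put

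$$r_\lambda(x):=|c_\lambda(x)|,\qquad \epsilon_\lambda:=\min\big(\{1\}\cup\{u_i\mid u_i>0\}\big).$$

Thus $r_\lambda(x)=0$ means that $x$ is feasible and $\lambda^TG(x)=0$. The function $r_\lambda^2$ is continuously differentiable, with gradient $2\nabla G\,c_\lambda$. Since $(\mu-\lambda)^TG\le(\mu-\lambda)^Tc_\lambda$ for $\mu\in\Lambda$, and $c_\lambda^TG=r_\lambda^2$, we have for $0\le\epsilon\le\epsilon_\lambda$

$$\max\{L(x,\mu)\mid \mu\in\Lambda,\ |\mu-\lambda|\le\epsilon\}=L(x,\lambda)+\epsilon r_\lambda(x).\tag{2.1}$$

If $r_\lambda(x)>0$, the maximum is attained at $\mu=\lambda+\epsilon c_\lambda(x)/r_\lambda(x)$, and for this $\mu$

$$\nabla_xL(x,\mu)=\nabla_xL(x,\lambda)+\epsilon\nabla r_\lambda(x).\tag{2.2}$$

**Definition 2.1** A KKT pair $(\hat x,\lambda)$ is a *minimax pair* if for each $\epsilon>0$ there is a neighborhood of $\hat x$ on which $L(x,\lambda)+\epsilon r_\lambda(x)\ge f(\hat x)$.

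By (2.1), this is the local minimax property of Jin, Netrapalli and Jordan [10] applied to $L$. To relate it to (P), let $J:=\{i\mid\bar u_i>0\}$ and $K:=\{i\mid g_i(\bar x)=0,\ \bar u_i=0\}$. The constraint qualification of [5] is

$$\begin{cases}\nabla g_i(\bar x),\ i\in J,\ \text{ and }\ \nabla h_i(\bar x),\ i=1,\dots,q,\ \text{ are linearly independent;}\\ \nabla g_K(\bar x)^Tp<0,\ \ \nabla g_J(\bar x)^Tp=0,\ \ \nabla h(\bar x)^Tp=0\ \text{ for some } p.\end{cases}\tag{2.3}$$

It holds in particular when all the active constraint gradients are linearly independent.

**Lemma 2.2** (Minimax pairs and primal solutions) Let $r:=r_{\bar\lambda}$.

(a) If $(\bar x,\bar\lambda)$ is a minimax pair, then $\bar x$ is a local solution of (P), and $S$ coincides near $\bar x$ with $\{x\mid r(x)=0,\ L(x,\bar\lambda)\le0\}$.

(b) If $\bar x$ is a local solution of (P), and either (2.3) holds or $g$ and $h$ are affine, then $(\bar x,\bar\lambda)$ is a minimax pair.

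**Proof** (a) For feasible $x$ we have $L(x,\bar\lambda)\le f(x)-\epsilon_{\bar\lambda}r(x)$. Taking $\epsilon=\epsilon_{\bar\lambda}/2$ in Definition 2.1 gives $f(x)\ge\epsilon r(x)$ for feasible $x$ near $\bar x$. Both assertions follow, because $r(x)=0$ implies that $x$ is feasible and $L(x,\bar\lambda)=f(x)$.

(b) The set $\{r=0\}$ is defined by $g_J=0$, $h=0$ and $g_i\le0$ for $i\notin J$. Condition (2.3) is the Mangasarian-Fromovitz condition for this system. By the error bound of Robinson [14], or of Hoffman [8] in the affine case, there is $\gamma>0$ such that each $x$ near $\bar x$ lies within distance $\gamma r(x)$ of a point $x'$ with $r(x')=0$. For $x$ close enough to $\bar x$ we have $L(x',\bar\lambda)=f(x')\ge0$, and $|\nabla_xL(\cdot,\bar\lambda)|\le\epsilon/\gamma$ on the segment from $x$ to $x'$. Hence $L(x,\bar\lambda)\ge-\epsilon r(x)$. $\square$

For the rest of this section the data are twice continuously differentiable near $\bar x$. Let $\alpha>0$ be a lower bound for the moduli of the nonzero eigenvalues of $Q$, and write $\Lambda(\epsilon):=\{\lambda\in\Lambda\mid|\lambda-\bar\lambda|\le\epsilon\}$. Choose a ball $B_0$ about $\bar x$ and $\epsilon_0\in(0,\epsilon_{\bar\lambda}]$ such that $\|\nabla_{xx}L-Q\|\le\alpha/2$ on $B_0\times\Lambda(\epsilon_0)$. For $x,x+d\in B_0$ and $\lambda\in\Lambda(\epsilon_0)$ we then have

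$$\big|L(x+d,\lambda)-L(x,\lambda)-\nabla_xL(x,\lambda)^Td-\tfrac12d^TQd\big|\le\tfrac\alpha4|d|^2 .\tag{2.4}$$

In particular, on $B_0$ the function $L(\cdot,\lambda)$ is strongly convex along $E_+$ and strongly concave along $E_-$. Moreover $d^TQd\ge\alpha|d|^2-(\alpha+\|Q\|)|Pd|^2$. With $\kappa:=(2+2\|Q\|/\alpha)^{1/2}$ this gives

$$d^TQd\le\tfrac\alpha2|d|^2\implies|d|\le\kappa|Pd|.\tag{2.5}$$

The next lemma does not require $Q$ to be nonsingular.

**Lemma 2.3** (KKT points lie on a Lipschitz graph) If $(x,\lambda)$ and $(x',\lambda')$ are KKT pairs in $B_0\times\Lambda(\epsilon_0)$, then

$$|x-x'|\le\kappa|P(x-x')|\quad\text{and}\quad|f(x)-f(x')|\le(\alpha+\|Q\|)\,|x-x'|^2 .$$

**Proof** Let $d:=x'-x$. Feasibility of $x'$ and (2.4) give

$$f(x')\ge L(x',\lambda)\ge f(x)+\tfrac12d^TQd-\tfrac\alpha4|d|^2,$$

and the same holds with the two pairs interchanged. These two inequalities imply the second estimate. Their sum gives $d^TQd\le\frac\alpha2|d|^2$, so (2.5) implies the first. $\square$

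We can now characterize the simultaneous solutions. Eliminating the variables in which a function is convex or concave, as we do below, is in the spirit of the saddle point reduction of Amann [1]. The graph representation is modelled on Minty's parametrization of monotone sets [13].

**Theorem 2.4** (Simultaneous local solutions and manifolds of KKT points) Let $f$, $g$ and $h$ be twice continuously differentiable near $\bar x$, and let $Q$ be nonsingular with $k$ negative eigenvalues. The following are equivalent.

(a) The pair $(\bar x,\bar\lambda)$ is a minimax pair and a local solution of (D).

(b) For $z$ near $0$ in $R^k$ there are KKT pairs $(\xi(z),\mu(z))$, equal to $(\bar x,\bar\lambda)$ at $z=0$, such that $\xi$ is continuous and injective and $\mu$ is continuous at $0$.

(c) For $a$ near $0$ in $E_-$ there are KKT pairs $(x(a),\lambda(a))$, equal to $(\bar x,\bar\lambda)$ at $a=0$, such that $P(x(a)-\bar x)=a$, the map $x(\cdot)$ is Lipschitz and $\lambda(\cdot)$ is continuous at $0$.

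When these hold, $S$ coincides near $\bar x$ with the $k$-dimensional Lipschitz manifold $\{x(a)\}$, and

$$\begin{aligned}f(x)&\ge\tfrac\alpha4\operatorname{dist}(x,S)^2&&\text{for primal feasible }x\text{ near }\bar x,\\ L(x,\lambda)&\le-\tfrac\alpha4\operatorname{dist}(x,S)^2&&\text{for dual feasible }(x,\lambda)\text{ near }(\bar x,\bar\lambda).\end{aligned}\tag{2.6}$$

If (2.3) holds or the constraints are affine, (a) says exactly that $\bar x$ locally solves (P) and $(\bar x,\bar\lambda)$ locally solves (D).

**Proof** The last statement is Lemma 2.2. For the others, translate so that $\bar x=0$ and write $r:=r_{\bar\lambda}$.

(a) $\Rightarrow$ (c). Choose closed balls $D_\pm\subset E_\pm$ about $0$ with $D:=D_-+D_+\subset B_0$. Shrink $D$ and $\epsilon_0$ so that $L\le0$ at all dual feasible points of $D\times\Lambda(\epsilon_0)$. By the implicit function theorem, after a further reduction of $\epsilon_0$, the function $L(\cdot,\lambda)$ has for each $\lambda\in\Lambda(\epsilon_0)$ a critical point $a_\lambda+b_\lambda$ with $a_\lambda\in D_-$ and $b_\lambda\in D_+$. Its value there is nonpositive, so (2.4) gives

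$$L(a+b_\lambda,\lambda)\le-\tfrac\alpha4|a-a_\lambda|^2\qquad\text{for all }a\in D_- .$$

Fix $\epsilon\in(0,\epsilon_0]$ and $a\in D_-$. The function $(b,\lambda)\mapsto L(a+b,\lambda)$ is convex in $b$ and affine in $\lambda$ on the compact convex set $D_+\times\Lambda(\epsilon)$. By the minimax theorem it has a saddle point $(b,\lambda)$. Put $x:=a+b$. Then (2.1) gives

$$L(x,\bar\lambda)+\epsilon r(x)=L(x,\lambda)\le L(a+b_\lambda,\lambda)\le-\tfrac\alpha4|a-a_\lambda|^2\le0 .\tag{2.7}$$

In particular $L(x,\bar\lambda)\le0$, and therefore $|x|\le\kappa|a|$ by (2.4) and (2.5).

By Definition 2.1 with $\epsilon/2$, there is thus a $\delta(\epsilon)>0$ such that the left side of (2.7) is at least $\frac\epsilon2r(x)$ whenever $|a|\le\delta(\epsilon)$. For such $a$, every member of (2.7) is zero and $r(x)=0$. Hence $a=a_\lambda$. Also $b$ and $b_\lambda$ both minimize the strictly convex function $L(a+\cdot,\lambda)$ on $D_+$, so $b=b_\lambda$. Consequently $\nabla_xL(x,\lambda)=0$. Furthermore $x$ is feasible and $f(x)=L(x,\bar\lambda)=0=L(x,\lambda)$. So $(x,\lambda)$ is a KKT pair with $Px=a$ and $|\lambda-\bar\lambda|\le\epsilon$.

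Letting $\epsilon$ tend to zero sufficiently slowly as $a\to0$, we obtain the pairs required in (c). The Lipschitz property follows from Lemma 2.3.

(c) $\Rightarrow$ (a). By the second estimate of Lemma 2.3, the function $a\mapsto f(x(a))$ has zero derivative on a ball about $0$. So it vanishes there, and $x(a)\in S$. Given $x$ near $0$, let $a:=Px$ and $d:=x-x(a)$. Then $d\in E_+$, and (2.4) at $x(a)$ gives

$$L(x,\lambda(a))\ge\tfrac\alpha4|d|^2 .$$

Since $\lambda(a)\to\bar\lambda$ as $x\to0$, (2.1) shows that $(\bar x,\bar\lambda)$ is a minimax pair. If $x$ is feasible, then $f(x)\ge L(x,\lambda(a))$. This proves the first line of (2.6), and shows that $x=x(a)$ when $x\in S$.

If instead $(x,\lambda)$ is dual feasible and near $(\bar x,\bar\lambda)$, then feasibility of $x(a)$ and (2.4) at $x$ give

$$0=f(x(a))\ge L(x(a),\lambda)\ge L(x,\lambda)+\tfrac\alpha4|d|^2 .$$

This proves the second line of (2.6) and local optimality for (D).

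(b) $\Leftrightarrow$ (c). Clearly (c) implies (b). If (b) holds, then $P\xi$ is continuous, and it is injective near $0$ by Lemma 2.3. By invariance of domain it maps a neighborhood of $0$ in $R^k$ homeomorphically onto a neighborhood of $0$ in $E_-$. Reparametrizing by $a=P\xi(z)$ and using Lemma 2.3 again gives (c). $\square$

Applying the theorem to a quadratic program shows what the two second order necessary conditions imply. Let

$$T:=\{d\mid\nabla g_J(\bar x)^Td=0,\ \nabla g_K(\bar x)^Td\le0,\ \nabla h(\bar x)^Td=0\},$$

and let $T^\circ$ be its polar cone.

**Corollary 2.5** (Index of the Hessian under primal and dual second order necessity) Let $Q$ be nonsingular and positive semidefinite on $T$, and let $Q^{-1}$ be positive semidefinite on $T^\circ$. Then $Z:=\{d\in T\mid d^TQd=0\}$ is the graph of a Lipschitz map from $E_-$ to $E_+$, so that $k=\dim Z$. If moreover $Q$ is positive definite on $T$, or $Q^{-1}$ is positive definite on $T^\circ$, then $Q$ is positive definite.

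**Proof** Write $T=\{d\mid Ad\le0\}$ and minimize $\frac12d^TQd$ subject to $Ad\le0$. The origin is a solution with multiplier $0$, and $Z$ is the solution set. At a dual feasible pair $(d,y)$ we have $w:=-Qd=A^Ty\in T^\circ$, and the dual objective equals $-\frac12w^TQ^{-1}w\le0$. So Theorem 2.4 applies, and its local description of $Z$ is global because $Z$ is a cone.

By part (c) of that theorem, each small $d\in Z$ has a multiplier. Hence $w=-Qd$ lies in $T^\circ$ and satisfies $w^TQ^{-1}w=0$. Either definiteness assumption therefore forces $Z=\{0\}$ and $k=0$. $\square$

The last assertion contains Theorem 3.6 of [5], and is due in this generality to Han and Mangasarian [7]. For subspaces, the equality $k=\dim Z$ follows from [6, 11]. For cones it is closely related to the maximality theorems of Burachik and Svaiter [3] and Simons [15]. We claim no novelty for this quadratic case.

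**Remark 2.6** The indefinite example in [5] minimizes $-x_1x_2$ subject to $x_1=0$. It has $k=1$ and a line of solutions, as Theorem 2.4 requires. The manifold need not be differentiable. For the minimization of $x_1x_2$ subject to $x\ge0$, the dual objective is $-x_1x_2$ on $x\ge0$, and $S$ is the union of the two nonnegative half-axes.

The ordinary Mangasarian-Fromovitz condition cannot replace (2.3). Consider

$$\text{minimize }\ x_1^2-x_1\quad\text{subject to}\quad x_1+x_2^2\le0,\ \ x_1-x_2^2\le0,$$

with $\bar x=0$ and $\bar u=(\frac14,\frac34)$. Nearby dual feasible points have $x_2=0$ and $L=-x_1^2$, so both programs are locally solved. Yet $S=\{0\}$ and $Q=\operatorname{diag}(2,-1)$.

## 3. Topology and dimension of the solution set when the Hessian may be singular

For singular $Q$ the implicit function theorem is unavailable, and $S$ need not be a manifold. We shall instead compare $S$ with a sublevel set of the Lagrangian. Dual optimality excludes the critical points that would obstruct this comparison.

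Cohomology is Alexander-Spanier cohomology with integer coefficients, and $H_c^j$ denotes cohomology with compact supports. All spaces below are locally compact subsets of Euclidean spaces. We begin by recalling the facts needed.

**Lemma 3.1** (Standard properties of cohomology [2, 9, 12])

(a) An open inclusion $U\subset X$ induces a map $H^j_c(U)\to H^j_c(X)$, and $H_c^j$ commutes with directed unions of open sets. For closed $Y\subset X$ and open $U_1,U_2\subset X$ there are natural exact sequences

$$\cdots\to H_c^j(X\setminus Y)\to H_c^j(X)\to H_c^j(Y)\to H_c^{j+1}(X\setminus Y)\to\cdots,$$

$$H_c^j(U_1)\oplus H_c^j(U_2)\to H_c^j(U_1\cup U_2)\to H_c^{j+1}(U_1\cap U_2).$$

(b) (Leray) If $p:X\to Y$ is continuous and $H_c^j(p^{-1}(y))=0$ for all $y$ and all $j<j_0$, then $H_c^j(X)=0$ for $j<j_0$.

(c) $H_c^j(X)=0$ for $j>\dim X$, and $H_c^*([0,1))=0$. A nonempty open convex subset of $R^k$ has $H_c^j=0$ for $j\ne k$, and an inclusion of two such sets induces an isomorphism.

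(d) (Milnor) If $O_i$ is a basis of relatively compact open neighborhoods of $x$ in $X$, with $\overline{O_{i+1}}\subset O_i$, there is a natural exact sequence

$$0\to{\varprojlim}^1H_c^{j-1}(O_i)\to H^j(X,X\setminus\{x\})\to\varprojlim H_c^j(O_i)\to0 .$$

The next lemma adapts the pseudogradient deformations of critical point theory [4].

**Lemma 3.2** (Deformation lemma) Let $F:R^n\to R$ be continuously differentiable. Let $\tau:R^n\to[0,1]$ be continuous, compactly supported, and continuously differentiable where it is positive. Let $s>0$, and suppose that

$$\left.\begin{array}{l}\tau(x)>0,\quad 0\le\sigma\le2s\\ -\sigma\tau(x)\le F(x)\le0\\ \nabla F(x)+\sigma\nabla\tau(x)=0\end{array}\right\}\implies F(x)=-\sigma\tau(x)<0 .\tag{3.1}$$

Then $X:=\{x\mid-s\tau(x)<F(x)\le0\}$ satisfies $H_c^*(X)=0$.

**Proof** For $0<\beta\le1$ put $\rho:=-F/\tau^{1+\beta}$ on $\{\tau>0\}$, and let $X_\beta:=\{\tau>0,\ 0\le\rho<s\}$. These sets are open in $X$ and increase to $X$ as $\beta\downarrow0$. So it suffices to prove that $H_c^*(X_\beta)=0$.

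At a point where $\tau>0$ and $0\le\rho\le s$ we have

$$\nabla\rho=-\tau^{-1-\beta}(\nabla F+\sigma_0\nabla\tau),\qquad\sigma_0:=-(1+\beta)F/\tau\in[0,2s].$$

For $\sigma\in[\sigma_0,2s]$ we have $-\sigma\tau\le(1+\beta)F\le F\le0$, which is incompatible with $F=-\sigma\tau<0$. By (3.1), the segment joining $\nabla F+\sigma_0\nabla\tau$ to $\nabla F+2s\nabla\tau$ does not contain $0$. Some vector therefore has positive inner product with both endpoints. A partition of unity yields a smooth vector field $W$, defined on an open subset of $\{\tau>0\}$ containing all these points, such that

$$\nabla\rho^TW<0\quad\text{and}\quad\nabla(F+2s\tau)^TW>0 .$$

Follow the trajectory of $W$ from a point $x\in X_\beta$. As long as $\rho\ge0$,

$$2s\tau\ge F+2s\tau\ge F(x)+2s\tau(x)>s\tau(x).$$

Thus the trajectory stays in the compact set $\{\tau\ge\tau(x)/2,\ 0\le\rho\le s\}$, on which $\nabla\rho^TW$ is bounded away from zero. It therefore reaches $Y:=\{\tau>0,\ F=0\}$ at a finite time $\theta(x)\ge0$. Since it crosses $Y$ transversally, both $\theta$ and the arrival map $p:X_\beta\to Y$ are continuous.

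The fiber $p^{-1}(y)$ is the part of the backward trajectory of $y$ on which $\rho<s$. It is mapped homeomorphically by $\theta$ onto an interval $[0,\theta_y)$ with $0<\theta_y\le\infty$. Parts (b) and (c) of Lemma 3.1 complete the proof. $\square$

We apply this to an augmented Lagrangian, near the whole set of solutions that share a given multiplier.

**Lemma 3.3** (Comparison of a sublevel set with the solution set) Let $\lambda\in\Lambda$ and $\eta\ge0$, and put

$$r:=r_\lambda,\qquad F:=L(\cdot,\lambda)+\eta r^2,\qquad M:=\{x\mid F(x)\le0\}.$$

Let $O\subset R^n$ be open. Suppose that $A:=\{x\in S\cap O\mid(x,\lambda)\text{ is a KKT pair}\}$ is nonempty and compact, and that

(a) $(x,\lambda)$ is a minimax pair for each $x\in A$;

(b) for some $\epsilon>0$, each dual feasible $(x,\mu)$ with $x\in O$ and $|\mu-\lambda|\le\epsilon$ satisfies $L(x,\mu)\le0$;

(c) either $\eta>0$, or all critical points of $F$ in $O$ belong to $A$.

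Then every sufficiently small open neighborhood $O_1$ of $A$ satisfies $S\cap O_1\subset M$, and contains an open neighborhood $O_2$ of $A$ for which the map

$$H_c^*((M\setminus S)\cap O_2)\to H_c^*((M\setminus S)\cap O_1)\tag{3.2}$$

is zero.

**Proof** We may assume that $\epsilon\le\epsilon_\lambda$. We have $r=0$ on $A$, and Lemma 2.2(a) applies at each point of $A$. Hence every sufficiently small neighborhood $O_1\subset O$ of $A$ satisfies

$$S\cap O_1=\{x\in M\cap O_1\mid r(x)=0\},$$

and $r\le1$ and $2\eta r\le\epsilon/2$ on $O_1$. For $x\in O_1$ with $r(x)>0$, and for $0\le\sigma\le\epsilon/2$, we claim that

$$\nabla F(x)+\sigma\nabla r(x)=0\implies F(x)+\sigma r(x)+\eta r(x)^2\le0 .\tag{3.3}$$

Indeed, let $\mu:=\lambda+(\sigma+2\eta r(x))\,c_\lambda(x)/r(x)$. By (2.2) the pair $(x,\mu)$ is dual feasible. Its objective value is $F(x)+\sigma r(x)+\eta r(x)^2$, so (b) gives (3.3).

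Next, $F$ and $\nabla F$ have no common zero in $O_1\setminus A$. For $\eta=0$ this follows from (c). For $\eta>0$, (3.3) with $\sigma=0$ shows that a common zero $x$ has $r(x)=0$. Then $x\in S$ and $\nabla_xL(x,\lambda)=\nabla F(x)=0$, so $x\in A$.

Choose a smooth $\chi:R^n\to[0,1]$ with compact support in $O_1$, equal to $1$ on an open neighborhood $U$ of $A$. Put $\tau:=\chi r$. On $\{\tau>0\}$ we have $|\nabla\tau|\le C$ for some constant $C$, because $|\nabla r|\le\|\nabla G\|$. On the compact set $\operatorname{supp}\chi\setminus U$ we have $|F|+|\nabla F|\ge\delta$ for some $\delta>0$. Choose $s>0$ with $2s\le\epsilon/2$ and $2s(1+C)<\delta$.

We verify (3.1). Its premises give $|F(x)|+|\nabla F(x)|\le2s(1+C)$, so $x\in U$, where $\tau=r$. Then (3.3) gives $F(x)\le-\sigma\tau(x)$, and hence equality. If $F(x)=0$, then $\sigma=0$ and $x$ is a common zero of $F$ and $\nabla F$ outside $A$, which is impossible. So (3.1) holds, and the set $X$ of Lemma 3.2 has $H^*_c(X)=0$.

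Finally, by (a) there is an open set $O_2$ with $A\subset O_2\subset U$ on which $F+\frac s2r\ge0$. It follows that

$$(M\setminus S)\cap O_2\ \subset\ X\ \subset\ (M\setminus S)\cap O_1 .$$

All three sets are open in $M$. Thus (3.2) factors through $H_c^*(X)=0$. $\square$

The critical groups of a function $\varphi$ at an isolated critical point $\bar x$ are

$$C^j(\varphi,\bar x):=H^j(M,M\setminus\{\bar x\}),\qquad M:=\{x\mid\varphi(x)\le\varphi(\bar x)\}.$$

They generalize the Morse index [4]: at a nondegenerate critical point of index $k$ they equal $\mathbb Z$ for $j=k$ and vanish otherwise.

**Theorem 3.4** (The solution set determines the critical groups of the Lagrangian) Let $f$, $g$ and $h$ be continuously differentiable. Let $(\bar x,\bar\lambda)$ be a minimax pair, as is the case when $\bar x$ locally solves (P) and either (2.3) holds or the constraints are affine. If $(\bar x,\bar\lambda)$ locally solves (D) and $\bar x$ is an isolated critical point of $L(\cdot,\bar\lambda)$, then

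$$C^j(L(\cdot,\bar\lambda),\bar x)\cong H^j(S,S\setminus\{\bar x\})\qquad\text{for all }j .$$

**Proof** Apply Lemma 3.3 repeatedly with $\lambda=\bar\lambda$, $\eta=0$ and $A=\{\bar x\}$. We obtain a basis of bounded open neighborhoods $O_i$ of $\bar x$, with $\overline{O_{i+1}}\subset O_i$ and $S\cap O_1\subset M$, such that the inverse system $H_c^*((M\setminus S)\cap O_i)$ has zero transition maps.

By Lemma 3.1(a), the kernels and the cokernels of the restrictions $H_c^j(M\cap O_i)\to H_c^j(S\cap O_i)$ also form systems with zero transition maps. Both $\varprojlim$ and $\varprojlim^1$ vanish on such systems. The restrictions therefore induce isomorphisms on $\varprojlim$ and $\varprojlim^1$. The result follows from excision, Lemma 3.1(d) and the five lemma. $\square$

Unlike the situation in Section 2, the set $S$ can now be any real algebraic cone. Write such a cone as the zero set of a nonnegative form $\psi(z)$ of degree $4e$, where $e$ is a positive integer, and consider

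$$\text{minimize }\ C\psi(z)+y|z|^{2e}+\tfrac12y^2\quad\text{subject to}\quad y=0 .$$

The restriction of $\psi$ to the unit sphere has finitely many critical values. Choose $C>0$ so that $2C\gamma>1$ for each positive critical value $\gamma$. At dual feasible points $L=C\psi(z)-\frac12y^2$, which is nonpositive when $z=0$. When $z\ne0$, stationarity in $z$ shows that $\gamma:=\psi(z/|z|)$ is a critical value, and Euler's identity gives $y=-2C\gamma|z|^{2e}$. Hence

$$L=C\gamma(1-2C\gamma)|z|^{4e}\le0\quad\text{and}\quad v=(2C\gamma-1)|z|^{2e}\ne0 .$$

So the hypotheses of Theorem 3.4 hold at the origin with $\bar v=0$, and $S$ is the given cone.

Critical groups may all vanish, and so Theorem 3.4 does not by itself bound the dimension of $S$. For that purpose we use Lemma 3.3 at all nearby multipliers.

**Theorem 3.5** (Bounds on the dimension of the solution set) Let $f$, $g$ and $h$ be twice continuously differentiable near $\bar x$, and let the gradients of the constraints active at $\bar x$ be linearly independent. Let $\bar x$ locally solve (P) and let $(\bar x,\bar\lambda)$ locally solve (D). Suppose that

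$$\text{no point of }S\text{ near }\bar x,\text{ other than }\bar x,\text{ has }\bar\lambda\text{ as its multiplier.}\tag{3.4}$$

If $Q$ has $k$ negative and $\ell$ zero eigenvalues, then for every sufficiently small closed ball $B$ about $\bar x$,

$$k\le\dim(S\cap B)\le k+\ell .$$

Condition (3.4) holds whenever $\bar x$ is an isolated critical point of $L(\cdot,\bar\lambda)$, and in particular whenever $Q$ is nonsingular.

**Proof** Translate so that $\bar x=0$, and let $\Sigma:=S\cap B$. For small $B$, each $x\in\Sigma$ is a local solution of (P) with linearly independent active gradients. It therefore has a unique multiplier $\pi(x)$, the map $\pi$ is continuous, and $(x,\pi(x))$ is a minimax pair by Lemma 2.2(b). Also $\pi^{-1}(\bar\lambda)=\{0\}$ by (3.4). We take $B\subset B_0$ so small that $\pi(\Sigma)\subset\Lambda(\epsilon_0)$. By Lemma 2.3, $P$ embeds the compact set $\Sigma$ in $E_-\oplus E_0$. This proves the upper bound.

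For the lower bound we may assume that $k\ge1$. For small $B$ there is an open neighborhood $V_0$ of $\bar\lambda$ in $R^{m+q}$ with the following properties: $V_0\cap\Lambda\subset\Lambda(\epsilon_0)$; $V_0$ is disjoint from the compact set $\pi(\Sigma\cap\partial B)$; and $L\le0$ at all dual feasible points of $B\times V_0$. For open $V\subset V_0$ write

$$\mathcal H^j(V):=H_c^j(\pi^{-1}(V)).$$

*Claim.* If $V\subset V_0$ is open and $\lambda\in V$, there is an open set $V'$ with $\lambda\in V'\subset V$ such that $\mathcal H^j(V')\to\mathcal H^j(V)$ is zero for all $j<k$.

Let $A:=\pi^{-1}(\lambda)$. If $A$ is empty, take $V':=V\setminus\pi(\Sigma)$. Otherwise $A$ is a nonempty compact subset of $O:=\operatorname{int}B$. The function $L(\cdot,\lambda)$ is uniformly strongly concave on the slices $B\cap(w+E_-)$, $w\in E_-^\perp$, and $\nabla(r_\lambda^2)$ is Lipschitz on $B$. So we can choose $\eta>0$ such that $F:=L(\cdot,\lambda)+\eta r_\lambda^2$ is concave on these slices. The hypotheses of Lemma 3.3 are then satisfied.

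The points of $A$ are critical for $L(\cdot,\lambda)$, so each slice contains at most one of them. Hence $A=\{w+\zeta(w)\mid w\in A'\}$, where $A'\subset E_-^\perp$ is compact and $\zeta:A'\to E_-$ is continuous. Extend $\zeta$ continuously to $E_-^\perp$. The open sets

$$O_1:=\{w+a\mid w\in E_-^\perp,\ a\in E_-,\ \operatorname{dist}(w,A')<\delta,\ |a-\zeta(w)|<\delta\}$$

form a neighborhood basis of $A$ as $\delta\downarrow0$. Fix $\delta$ so small that Lemma 3.3 applies to $O_1$ and $S\cap O_1\subset\pi^{-1}(V)$. Let $M$ and $O_2$ be as in that lemma.

Each nonempty fiber of the projection $M\cap O_1\to E_-^\perp$ is an open $k$-dimensional ball from which the subset $\{F>0\}$ has been removed. That subset is open and convex, and may be empty. By Lemma 3.1(a) and (c), such a fiber has $H_c^j=0$ for $j<k$. Lemma 3.1(b) now gives $H_c^j(M\cap O_1)=0$ for $j<k$. For these $j$, the lower horizontal map in the commutative square

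$$\begin{array}{ccc}H_c^j(S\cap O_2)&\longrightarrow&H_c^{j+1}((M\setminus S)\cap O_2)\\ \downarrow&&\downarrow\\ H_c^j(S\cap O_1)&\longrightarrow&H_c^{j+1}((M\setminus S)\cap O_1)\end{array}$$

is therefore injective. The right vertical map is zero by Lemma 3.3, so the left one is zero as well. The set $V':=V\setminus\pi(\Sigma\setminus O_2)$ is open and contains $\lambda$, and

$$\pi^{-1}(V')\subset S\cap O_2\subset S\cap O_1\subset\pi^{-1}(V).$$

This proves the claim.

Suppose now that $\dim\Sigma<k$. We show by descending induction on $j$ that $\mathcal H^j(V)=0$ for all open $V\subset V_0$. For $j\ge k$ this follows from Lemma 3.1(c). Let $j<k$, and assume that $\mathcal H^{j+1}$ vanishes on all open subsets of $V_0$. By Lemma 3.1(a), every map

$$\mathcal H^j(V_1)\oplus\mathcal H^j(V_2)\to\mathcal H^j(V_1\cup V_2)$$

is then surjective. Passing to finite unions and then to directed unions, we find that for any open cover of $V$ by subsets $V'$, the images of the groups $\mathcal H^j(V')$ generate $\mathcal H^j(V)$. The claim supplies a cover for which all these images are zero. This completes the induction.

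Since $\pi^{-1}(\bar\lambda)=\{0\}$, Lemma 3.1(a) gives an exact sequence

$$\mathcal H^0(V_0)\to H_c^0(\{0\})\to\mathcal H^1(V_0\setminus\{\bar\lambda\}).$$

Its outer terms vanish and its middle term is $\mathbb Z$. This contradiction shows that $\dim\Sigma\ge k$. $\square$

Every dimension allowed by Theorem 3.5 occurs. Given $0\le i\le\ell$, take variables $p,p'\in R^k$, $y\in R$, $z\in R^i$ and $w\in R^{\ell-i}$, and consider

$$\text{minimize }\ -p^Tp'+y^2+y|z|^2+|w|^4\quad\text{subject to}\quad p=0,\ \ y=0 .$$

At the origin $Q$ has $k$ negative and $\ell$ zero eigenvalues. Dual feasible points have $p=0$, $w=0$ and $L=-y^2$. The solution set $\{p=0,\ y=0,\ w=0\}$ has dimension $k+i$, and on it the multiplier $(p',-|z|^2)$ vanishes only at the origin.

Condition (3.4) cannot be dropped. For $y\in R^k$ and $z\in R$, minimize $-\exp(z)|y|^2$ subject to $y=0$. All dual feasible points have $y=0$ and $L=0$, so both programs are solved at the origin. Here $Q$ has $k$ negative eigenvalues, while $S$ is a line for every $k$.

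**Remark 3.6** The implication (b) $\Rightarrow$ (a) of Theorem 2.4 does not extend to singular Hessians. For the minimization of $(x_2-x_1^2)^2+x_1^6$ subject to $x=0$, we have $k=0$, so (b) holds trivially. But the dual feasible points with $x_2=2x_1^2$ have objective value $x_1^4-5x_1^6$, and thus (D) is not locally solved at the origin. We also leave open whether (2.3) can replace linear independence in Theorem 3.5 when $Q$ is singular.
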